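# Synchronous Emission in Timing Channels with Identical Quanta

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A source emits $M$ identical quanta before a deadline $\tau$, and a target records their arrival times without knowing which quantum is which. We study how the emission law that maximizes mutual information coordinates the quanta. For exponential first passage with unit mean, $\tau\ge1$ and load $\rho=M/\tau\ge1$, the expected number of distinct emission instants is of exact order $\tau\rho^{1/3}$. Quanta therefore leave in exactly simultaneous bursts whose mean size is of order $\rho^{2/3}$, and the capacity per burst lies between two absolute constants. With exponential first passage at any load, successive bursts are separated by an explicit refractory period. For Brownian first passage with some loss of quanta, a Poisson background and $\tau\ge1$, every optimal schedule uses $O(\tau\log^9M)$ instants.*

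## 1 Introduction

Cells often release signaling molecules in packets. A nerve terminal empties a vesicle holding thousands of transmitter molecules, and endocrine cells discharge hormones from granules. Packaging has many biochemical uses. It is natural to ask whether communication alone would favor it, even for an emitter free to time every molecule separately at no cost.

Rose, Mian and Song [1] formulated a channel in which this question is precise. Identical quanta are emitted before a deadline, travel independently, and are captured on arrival. The model is a relative of the queueing channels of [3, 4], except that arrivals cannot be paired with emissions. The analysis in [1] exposes a conflict: independent emission favors output entropy, while coincident emission favors ordering entropy. Variational methods returned infeasible densities, and the authors inferred that the optimizer lies on the boundary of the feasible set. They then studied independent emission, as a step toward learning when coordination is worthwhile. The sequels [2] bound the capacity but do not identify the optimizer.

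Other work, such as [5], assumes simultaneous release. Discreteness of optimal inputs is known for the amplitude-limited Gaussian, Poisson and particle-intensity channels [6, 7, 8], but those results concern the values of a scalar input. The closest antecedent we know is the numerical observation of Mattingly et al. [9] that information-maximizing priors favor low-dimensional boundaries of parameter space, including boundaries where exchangeable parameters coincide.

Here we prove such a collapse and, in the exponential case, find its order. Let $B$ be the number of distinct emission instants under an optimal law, and suppose $\tau\ge1$.

- For unit-mean exponential first passage and $\rho=M/\tau\ge1$, $E[B]$ lies between two absolute multiples of $\tau\rho^{1/3}$ (Theorem 5). At high load almost all quanta belong to large bursts, uniformly in the block length.
- For Brownian first passage with capture probability below one and a Poisson background, $B=O(\tau\log^9M)$ for every optimal schedule (Theorem 6).

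The main difficulty is that quanta are indivisible, so the size of a burst cannot be perturbed infinitesimally. In the exponential case we move one whole quantum across a gap and compute the change in ordering entropy exactly. Both directions of the move can be unprofitable only if the receiver makes a definite amount of estimation error in that gap. A bound on the total error then limits the number of gaps. In the Brownian case we displace many nearby quanta together so that all low-order effects cancel.

We first define the problem and derive the conditions that hold in each gap, including a refractory period. We then bound $E[B]$ from above and below, and finally turn to diffusion.

## 2 Problem Definition

Quantum $m$ is emitted at $T_m\in[0,\tau]$ and captured at $S_m=T_m+D_m$, for $m=1,\dots,M$. The $D_m$ are i.i.d. and independent of $\mathbf T$. The receiver sees the sorted vector $\vec{\mathbf S}$, which we identify with the set $Y$ of arrival times. We write
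$$C=\max I(\vec{\mathbf S};\mathbf T)\quad\text{(nats)},\qquad \rho=M/\tau .$$

A value $\mathbf t$ of $\mathbf T$ is a *schedule*. A *burst* consists of all quanta emitted at one instant, and $B$ is the number of bursts. A *gap* is the open interval between successive bursts.

Until Section 6 the $D_m$ are exponential, and their mean is the unit of time. The letter $c$ denotes a positive absolute constant that may change from line to line.

The *backlog* $N(s)=\#\{m:t_m\le s<S_m\}$ is determined by $\mathbf t$ and $Y$. Given $\mathbf t$, it is a sum of independent Bernoulli variables with mean
$$\bar N(s)=\sum_{t_m\le s}e^{-(s-t_m)} .$$
Let $|\Omega|_{y,\mathbf t}$ count the matchings of emissions to arrivals that respect causality. The output density is
$$f_{\mathbf t}(y)=e^{\sum_m t_m-\sum_{s\in y}s}\,|\Omega|_{y,\mathbf t},\qquad |\Omega|_{y,\mathbf t}=\prod_{s\in y}N(s-)\ \text{ when nonzero.}\tag{1}$$
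Given $\mathbf t$ and $y$, these matchings are equally likely [1, Theorem 3]. Equivalently, each arrival removes a uniformly chosen quantum from the backlog.

For an input law $\mu$ let $f_\mu=\int f_{\mathbf t}\,\mu(d\mathbf t)$. The map $\mathbf t\mapsto f_{\mathbf t}$ is continuous in $L^1$, and $f_{\mathbf t}\le M!\,e^{M\tau-\sum s}$. Hence mutual information is weakly continuous in $\mu$, and the maximum is attained. Strict concavity of entropy makes the optimal output unique. For a permutation-invariant input, the output determines the law of $\mathbf S$. It then determines the law of $\mathbf T$, because the exponential characteristic function has no zeros. So the optimal law is unique up to relabeling the quanta.

From now on $\mu$ is optimal and $i(\mathbf t)=D(f_{\mathbf t}\|f_\mu)$. The Kuhn–Tucker conditions [10] state that
$$i(\mathbf t)\le C\ \text{ for every }\mathbf t,\qquad i(\mathbf t)=C\ \text{ for }\mu\text{-almost every }\mathbf t.\tag{2}$$

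We measure estimation error by the Poisson loss [11]
$$\ell(x,x')=x\log(x/x')-x+x',\qquad 0\le\ell(x,x')\le (x-x')^2/x'.$$
Among functions $\tilde X$ of $Y$, the conditional mean $E[X|Y]$ minimizes $E[\ell(X,\tilde X)|Y]$.

## 3 Optimality Between Successive Bursts

For an arrival $s\in y$ and a time $r<s$, let $\kappa(r,s)$ be the probability, given $\mathbf t$ and $y$, that the quantum captured at $s$ was emitted by time $r$. Let $y^{s\to r}$ be $y$ with $s$ replaced by $r$. With $h(s)=1/N(s-)$,
$$\kappa(r,s)=\frac{|\Omega|_{y^{s\to r},\mathbf t}}{|\Omega|_{y,\mathbf t}}=N(r)\,h(s)\prod_{s'\in y\cap(r,s)}(1-h(s')).\tag{3}$$

Put $Z(y)=\int e^{\sum t_m}|\Omega|_{y,\mathbf t}\,\mu(d\mathbf t)$. Moving an arrival earlier creates no new matchings, so Bayes' rule gives the receiver's estimate of $\kappa$ as
$$\hat\kappa(r,s)=E[\kappa(r,s)\,|\,Y=y]=Z(y^{s\to r})/Z(y)\le1 .$$
By (1),
$$i(\mathbf t)=\sum_m t_m+E_{\mathbf t}\log|\Omega|_{Y,\mathbf t}-E_{\mathbf t}\log Z(Y).\tag{4}$$
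The middle term is the ordering entropy $H(\Omega|\vec{\mathbf S},\mathbf t)$ of [1]. All terms are finite by (2).

### 3.1 Moving One Quantum

Fix $\mathbf t$ with $i(\mathbf t)=C$ and a gap $(a,b)$. Expectations are conditional on $\mathbf t$ until stated otherwise. Define
$$q=e^{-(b-a)},\quad p=1-q,\quad K=N(a)\ge1,\quad \bar K=E[K].$$
Let $n$ be the number of arrivals in the gap and $j=K-n$. Given $K$, $n$ is binomial $(K,p)$. Let $\omega(dr)=p^{-1}e^{-(r-a)}dr$ on $(a,b)$.

Tag a quantum of the burst at $b$. Given $Y$, its arrival $S$ has law $\pi(s)=\kappa(b,s)/N(b)$ on the arrivals after $b$. For $a<r<b<s$, equation (3) gives $\kappa(r,s)=j\pi(s)$. Define $z=z(Y)$ by
$$\log z=\int\omega(dr)\sum_{s>b}\pi(s)\log\frac{\hat\kappa(r,s)}{\pi(s)} .$$

Let $\mathbf t^+$ result from moving the tagged quantum to $a$. By memorylessness, its output is obtained from $Y$ by replacing $S$, with probability $p$, by an independent $R\sim\omega$. From (1) and (3),
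$$|\Omega|_{Y,\mathbf t^+}=\frac{K+1}{j+1}|\Omega|_{Y,\mathbf t},\qquad |\Omega|_{Y^{S\to R},\mathbf t^+}=(j+1)\pi(S)\,|\Omega|_{Y,\mathbf t^+}.$$
Substitution in (4) yields
$$i(\mathbf t^+)-i(\mathbf t)=a-b+E\big[\log(K+1)-q\log(j+1)-p\log z\big].\tag{5}$$
In particular, $\log z$ is integrable.

Let $\mathbf t^-$ result from moving one quantum from $a$ to $b$. The derivation of (5) did not require an emission at $a$, so it applies to $\mathbf t^-$, with $K-1$, $j-1$ and the same function $z$. Since $f_{\mathbf t^-}=f_{\mathbf t}\,j/(Kq)$,
$$i(\mathbf t)-i(\mathbf t^-)=a-b+E\Big[\frac{j}{Kq}\big(\log K-q\log j-p\log z\big)\Big].\tag{6}$$

Condition on $K$, and let $j'$ be binomial $(K-1,q)$. Using $E[1/(j'+1)]\le1/(Kq)$ and concavity,
$$E\Big[\log(j+1)-\frac j{Kq}\log j\Big]=qE\log\Big(1+\frac1{j'+1}\Big)\le q\log\Big(1+\frac1{Kq}\Big)\le\log\Big(1+\frac1K\Big).$$
By (2), expression (5) is nonpositive and expression (6) is nonnegative. Subtracting them gives
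$$0\ge pE\log\Big(1+\frac1K\Big)-\frac pqE\Big[\frac{n-Kp}K\log z\Big].$$
Jensen's inequality gives $E\log(1+1/K)\ge1/(\bar K+1)$, and we have proved the following.

**Lemma 1.** *If $i(\mathbf t)=C$, then in every gap of $\mathbf t$,*
$$E\Big[\frac{n-Kp}{K}\log z\Big]\ge\frac q{\bar K+1}.$$

### 3.2 A Refractory Period

Measure the load around the gap by
$$W=\sum_{t_m\le a}e^{-(a-t_m)}+\sum_{t_m\ge b}e^{-(t_m-b)}\ \ge\ \bar K+1 .$$
Since (5) is nonpositive, $-pE\log z\le b-a$.

Since $\hat\kappa\le1$, $\log z$ is at most the entropy of $\pi$. This entropy is at most $1+\log E[\mathrm{rank}\,|\,Y]$, where the rank is that of $S$ among the arrivals after $b$. The rank is at most $K+\#\{m:b\le t_m<S\}$. Reweighting by $n/(Kp)$ changes neither the law of $K$ nor that of $S$, so the reweighted mean rank is at most $W$. Hence
$$E[(n/K)\log z]\le p(1+\log W).$$
Lemma 1 now gives $q/W\le(b-a)(2+\log W)$. Since $q\ge1-(b-a)$, we obtain:

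**Theorem 1.** *For unit-mean exponential first passage and any $M$ and $\tau$, almost surely under the optimal law every gap $(a,b)$ satisfies*
$$b-a\ge\frac1{W(3+\log W)} .$$

### 3.3 The Estimation Error in a Gap

Assume from here through Section 5 that $\tau\ge1$ and $\rho\ge1$. Define
$$\mathcal E_{ab}=E\int_a^b\sum_{s>r}\ell(\kappa,\hat\kappa)\,dr,\qquad \mathcal L_{ab}=E\int_a^b\sum_{s>r}\kappa\log^2\hat\kappa\,dr ,$$
where the sums run over arrivals. We have $p\,\omega(dr)\le dr$ and $\ell(j\pi,\hat\kappa)=\pi\,\ell(j,\hat\kappa/\pi)$. Since $\ell(j,e^x)$ is convex in $x$,
$$\mathcal E_{ab}\ge pE\,\ell(j,z).\tag{7}$$

Call the gap *regular* if $p\le1/2$ and $\rho\bar K^2e^{-\bar K/8}\le1/2$. In a regular gap put
$$w=\bar K\,\frac{n-Kp}K,\qquad j^*=\max(j,1),\qquad \theta=\begin{cases}\log(z/j)&j\ge1,\\ \max(\log z,0)&j=0.\end{cases}$$
In both cases $\ell(j,z)\ge j^*(e^\theta-1-\theta)$. Also $w\log z\le w\theta+w\log j^*$, because $w>0$ when $j=0$.

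Given $K$, the variable $w$ has mean zero and increases with $n$, while $j^*$ is nonincreasing in $n$. Thus $E[w\log j^*]\le0$, and Lemma 1 gives
$$E[w\theta]\ge1/4.\tag{8}$$

Let $F$ be the event that $w<0$ and $K<\bar K/2$. Chernoff's bound gives $\Pr(K<\bar K/2)\le e^{-\bar K/8}$. We bound $w\theta$ separately off and on $F$.

*Off $F$.* We always have $w\ge-\bar Kp$, and $w<0$ forces $j>K/2$. Hence $w\ge-4pj^*$ off $F$. For $x\ge-1$,
$$x\theta-(e^\theta-1-\theta)\le(1+x)\log(1+x)-x\le x^2 .$$
Taking $x=w/(240pj^*)$ gives
$$w\theta\le240\,p\,\ell(j,z)+\frac{w^2}{240\,pj^*}.$$
The identity $\binom Kj/(j+1)=\binom{K+1}{j+1}/(K+1)$ shows that
$$E\Big[\frac{(n-Kp)^2}{j^*}\,\Big|\,K\Big]\le2\,\frac{(K+1)pq+p^2}{(K+1)q}\le3p .$$
Also $E[\bar K^2/K^2]\le4+\bar K^2e^{-\bar K/8}\le5$. With (7), these bounds give
$$E[w\theta;F^c]\le240\,\mathcal E_{ab}+1/16 .$$

*On $F$.* Here $j\ge1$, so $\pi\le\kappa\le1$. Writing $\theta_-=\max(-\theta,0)$, Jensen's inequality gives $p\theta_-^2\le\int_a^b\sum_s\kappa\log^2\hat\kappa\,dr$. Moreover,
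$$w\theta\le\bar Kp\,\theta_-\le p\theta_-^2/\rho+\rho p\bar K^2/4 .$$
Therefore $E[w\theta;F]\le\mathcal L_{ab}/\rho+1/16$.

Comparing with (8), every regular gap satisfies
$$240\,\mathcal E_{ab}+\mathcal L_{ab}/\rho\ge1/8.\tag{9}$$

Few gaps are irregular. At most $\tau/\log2$ have $p>1/2$, and the other irregular gaps have $\bar K\le c\log2\rho$. If $k$ of these start in one unit interval, the last of them has $\bar K\ge k/e$. So there are at most $c\tau\log2\rho$ irregular gaps.

Now average over $\mathbf T\sim\mu$. Conditioning on $Y$ replaces $\kappa\log^2\hat\kappa$ by $\hat\kappa\log^2\hat\kappa$. For $0\le x\le1$ and $v\ge0$,
$$x\log^2x\le(v+2)^2(x+e^{-v-2}).$$
Take $v=s-r$, and recall that $\hat\kappa(r,s)$ is the posterior probability that the delay of arrival $s$ is at least $v$. Then
$$E\sum_{\text{gaps}}\mathcal L_{ab}\le M(1+e^{-2})\int_0^\infty(v+2)^2e^{-v}dv\le12M .$$
Summing (9) over regular gaps proves the next theorem.

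**Theorem 2.** *For unit-mean exponential first passage with $\tau,\rho\ge1$, the optimal law satisfies*
$$E[B]\le1920\,\mathcal E+c\,\tau\log2\rho,\qquad\text{where }\ \mathcal E=E\int_0^\tau\sum_{s>r}\ell\big(\kappa(r,s),\hat\kappa(r,s)\big)\,dr .$$

## 4 An Upper Bound on $E[B]$

Because $\hat\kappa$ is a conditional mean, any other estimator of $\kappa$ bounds $\mathcal E$ from above. By (3), an estimator can be built from estimates of the backlog.

### 4.1 Estimating $N(s)$

We use a multiscale upper confidence bound, in the spirit of those for shape-restricted curves [12]. Let $v$ range over $1,\frac12,\frac14,\dots$, and put $p_v=1-e^{-v}\ge v/2$. Let $G_v$ and $m_v$ count the arrivals and the emissions in $(s,s+v]$. Define $\tilde N(s)$ as the largest $x$ such that
$$\sqrt{xp_v}\le\sqrt{G_v}+(xv^3)^{-1/24}\quad\text{for all }v.\tag{10}$$
The admissible $x$ form an interval containing $1$, so $\tilde N\ge1$.

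Condition on $\mathbf t$ and on $N(s)=n$, and let
$$R(s,n)=E\big[(n-\tilde N)^2/\tilde N\big].$$
Each $G_v$ is then a sum of independent Bernoulli variables, with mean between $np_v$ and $(n+m_v)p_v$. For such a sum, the variance and Chernoff bounds give
$$E(\sqrt G-\sqrt{EG})^2\le1,\qquad \Pr(\sqrt G\le\sqrt{EG}-x)\le e^{-x^2}\quad(x\ge0).$$

*Overestimation.* If $n\le\tilde N<n+1$, the loss is at most $1$. If $\tilde N\ge n+1$, the loss is at most $4(\sqrt{\tilde N}-\sqrt n)^2$. In that case (10) gives, for every $v$,
$$\sqrt{\tilde N}-\sqrt n\le\frac{|\sqrt{G_v}-\sqrt{EG_v}|+((n+1)v^3)^{-1/24}}{\sqrt{p_v}}+\sqrt{n+m_v}-\sqrt n .$$

*Underestimation.* If $\sqrt{\tilde N}<\sqrt n-x$ with $x>0$, then (10) fails at $(\sqrt n-x)^2$ for some $v$. Hence
$$\Pr(\sqrt{\tilde N}<\sqrt n-x)\le\sum_v\exp\big(-x^2v/2-(nv^3)^{-1/12}\big).$$
Integrating gives $E(\sqrt n-\sqrt{\tilde N})_+^{2k}\le c\,n^{k/3}$ for $k=1,3$. When $n/4\le\tilde N<n$, the loss is at most $9(\sqrt n-\sqrt{\tilde N})^2$. When $\tilde N<n/4$, the loss is at most $n^2$, and the sixth moment bounds the probability by $c/n^2$.

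Combining the cases, for every $v$,
$$R(s,n)\le c\,\Gamma_v(n+1),\qquad \Gamma_v(u)=u^{1/3}+\frac{1+(uv^3)^{-1/12}}v+\frac{m_v^2}{u+m_v}.\tag{11}$$

### 4.2 Estimating $\kappa$

For an arrival $s\le\tau$ set $\tilde h(s)=1/(1+\tilde N(s))$. For $s>\tau$ the receiver knows the backlog, and we set $\tilde h=h$. Define $\tilde\kappa$ by the product in (3), with $\tilde N$ and $\tilde h$ in place of $N$ and $h$.

We have $\sum_s\kappa(r,s)=N(r)$ and $\sum_s\tilde\kappa(r,s)\le\tilde N(r)$. Expanding the logarithm of the product gives
$$\sum_{s>r}\ell(\kappa,\tilde\kappa)\le\ell(N(r),\tilde N(r))+\sum_{r<s\le\tau}d\big(h(s)\|\tilde h(s)\big)\sum_{s'\ge s}\kappa(r,s'),$$
where $d$ is binary relative entropy. The chi-square bound gives
$$d(h\|\tilde h)\le\frac{(N(s)-\tilde N(s))^2}{\tilde N(s)\,N(s-)^2}.$$

Let $A(s)$ be the total age of the quanta in flight at $s$. By the meaning of $\kappa$,
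$$\int_0^s\sum_{s'\ge s}\kappa(r,s')\,dr=E[A(s-)\,|\,\mathbf t,Y].$$
Arrivals occur at rate $N(s-)$. Given $\mathbf t$, the future after an arrival depends on the past only through the backlog. Therefore
$$\mathcal E\le E\int_0^\tau\Big[R(s,N(s))+\frac{A(s)}{N(s)}R(s,N(s)-1)\Big]ds,$$
where the second term is zero when $N(s)=0$.

We next replace $N$ by its mean. Put $u(s)=1+\bar N(s)$, and note that $\Gamma_v(u')\le\Gamma_v(u)(u'/u+u/u')$. A sum $X$ of independent Bernoulli variables satisfies
$$E(X+1)^{-2}\le2\int_0^1xE(1-x)^Xdx\le2\int_0^1xe^{-xEX}dx\le\frac c{(1+EX)^2}.$$
For the first term of the integrand, apply this to $X=N(s)$. For the second, expand $A$ over quanta and condition on the chosen quantum being in flight. Then $N=1+X$ with $1+EX\ge u/2$. With (11), we obtain
$$\mathcal E\le c\,E\int_0^\tau\Big(1+\frac{\bar A(s)}{u(s)}\Big)\min_v\Gamma_v(u(s))\,ds,\tag{12}$$
where $\bar A(s)=\sum_{t_m\le s}(s-t_m)e^{-(s-t_m)}$. The integrand now depends only on the schedule.

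### 4.3 The Integrated Error

Fix a schedule and an interval $[k,k+1)$, with $k$ an integer. Put
$$V=V_k=2+\sum_{t_m\le k+2}e^{-(k-t_m)_+/2}.$$
On this interval $u\le V$ and $m_v\le V$. Split the sum defining $\bar A$ at age $4\log(V/u)$, and use $xe^{-x}\le4e^{-x/4}e^{-x/2}$ for the older quanta. This gives
$$\bar A/u\le4+4\log(V/u).\tag{13}$$

For $U=1,8,64,\dots$, let $\mathcal S_U$ be the part of the interval where $U\le u<8U$. For $v\le U^{-1/3}$ put $\gamma_v=(Uv^3)^{-1/12}/v$. On $\mathcal S_U$,
$$\Gamma_v(u)\le c\Big(\gamma_v+\frac{m_v^2}{U+m_v}\Big).$$
Call $v$ *crowded* at $s$ if $m_v^2/(U+m_v)>\gamma_v$. This forces $m_v>\sqrt{U\gamma_v}$ and $v>1/V$. Choosing the largest uncrowded $v\le U^{-1/3}$ shows that
$$\min_v\Gamma_v(u)\le c\Big(U^{1/3}+\sum_{v\text{ crowded}}\gamma_v\Big).$$

Fix $v$, and take a maximal $v$-separated set of points of $\mathcal S_U$ at which $v$ is crowded. Their windows $(s,s+v]$ are disjoint. All windows but the last lie between $k$ and the last point. That stretch contains at most $8eU$ emissions, since $u<8U$ at its end. The set therefore has at most $1+8e\sqrt{U/\gamma_v}$ points, and $v$ is crowded on a part of $\mathcal S_U$ of measure at most $2v$ times this number. Consequently
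$$\int_{\mathcal S_U}\min_v\Gamma_v\,ds\le cU^{1/3}+c\sum_{1/V<v\le U^{-1/3}}\Big(v^{-1/4}+U^{1/3}(Uv^3)^{1/8}\Big)\le c\,(U^{1/3}+V^{1/4}).$$

Multiply by the weight from (13) and sum over $U\le V$. The interval contributes at most $cV_k^{1/3}$ to (12). Finally $\sum_{0\le k\le\tau}V_k\le cM$, so Hölder's inequality gives $\mathcal E\le c\,\tau^{2/3}M^{1/3}$. Theorem 2 now yields:

**Theorem 3.** *For unit-mean exponential first passage with $\tau,\rho\ge1$, the optimal law satisfies $E[B]\le c\,\tau\rho^{1/3}$.*

## 5 A Lower Bound on $E[B]$

We exhibit an achievable rate, and then show that too few bursts cannot reach it.

### 5.1 An Achievable Rate

Divide $[0,\tau]$ into $k=\lfloor\tau\rho^{1/3}\rfloor$ equal slots. Give each slot $m=\lfloor M/k\rfloor\ge\rho^{2/3}/2$ quanta, and emit any remainder at $\tau$. An independent fair sign $\xi_l$ decides whether the quanta of slot $l$ leave at its beginning or at its end. Put $p=1-e^{-\tau/k}\ge\rho^{-1/3}/2$.

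Let $K_l$ count the quanta of earlier slots in flight when slot $l$ begins. It is determined by $Y$ and the earlier signs. Jointly with those signs it is independent of $\xi_l$, and $E[K_l]\le m/p$. The number of arrivals in the slot is binomial $(K_l+m,p)$ or $(K_l,p)$, according to $\xi_l$.

By the Pinsker and Cauchy–Schwarz inequalities, the information between a fair sign and a real variable is at least half their squared correlation. Using Jensen's inequality and $mp^2\ge1/8$,
$$I(\xi_l;Y|\xi_1,\dots,\xi_{l-1})\ge\frac12E\frac{m^2p}{m^2p+4(K_l+m)}\ge\frac12\,\frac{mp^2}{mp^2+8}\ge\frac1{130}.$$
Summing over slots,
$$C\ge\tau\rho^{1/3}/260.\tag{14}$$

### 5.2 $I(\vec{\mathbf S};\mathbf T)$ with Few Bursts

**Theorem 4.** *For unit-mean exponential first passage with $\tau,\rho\ge1$, any input law with $E[B]=\bar B$ satisfies*
$$I(\vec{\mathbf S};\mathbf T)\le c\,\bar B\log\big(2+M\tau^2/\bar B^3\big).$$

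**Proof:** The function $\varphi=\sqrt{\bar N}$ has $B$ upward jumps and decays like $e^{-s/2}$ between them. Its jumps sum to
$$\varphi(\tau)+\tfrac12\int_0^\tau\varphi\,ds\le2\sqrt{M\tau}.$$

We describe $\varphi$ by an adaptive partition of Birman–Solomjak type [13]. Start with $\lceil\bar B\rceil$ equal half-open cells. Repeatedly halve any cell whose length $v$ and total jump $\Delta$ satisfy $\Delta\sqrt v>1$. At most $\min(B,2\sqrt{M\tau v})$ cells of length $v$ are halved. Summing over lengths, the number $\mathcal N$ of final cells satisfies
$$E[\mathcal N]\le c\bar B\log(2+M\tau^2/\bar B^3).\tag{15}$$

On the final cell $[x_l,x_l+v_l)$ put $k_l=\lceil\varphi(x_l-)\sqrt{v_l}\,\rceil$ and
$$\tilde\varphi(s)=v_l^{-1/2}\big(1+k_le^{-(s-x_l)/2}\big).$$
Then $\varphi\le\tilde\varphi\le\varphi+2v_l^{-1/2}$ on that cell. We have $k_1=0$. Given the partition and $k_l$, there are at most $2+2\sqrt{v_{l+1}/v_l}$ possible values of $k_{l+1}$.

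The partition is a binary forest and can be described in $2\mathcal N$ bits. A traversal of the forest shows that $\sum_l|\log_2(v_{l+1}/v_l)|\le4\mathcal N$. Thus $\tilde\varphi$ has a prefix-free description of length at most $c\mathcal N$, and $H(\tilde\varphi)\le cE[\mathcal N]$.

Given the arrivals up to $\tau$, later arrivals are independent of $\mathbf T$. On $[0,\tau]$, compare the arrivals with a Poisson process of intensity $\tilde\varphi^2$. The point-process likelihood formula [14] gives the relative entropy as $E\int_0^\tau\ell(N,\tilde\varphi^2)\,ds$. Hence
$$I(\vec{\mathbf S};\mathbf T)\le H(\tilde\varphi)+E\int_0^\tau\ell(\bar N,\tilde\varphi^2)\,ds+E\int_0^\tau\ell(N,\bar N)\,ds .$$
The first integral is at most $4\int(\tilde\varphi-\varphi)^2\le16\mathcal N$.

For the second, $\operatorname{Var}(N|\mathbf t)\le\bar N$ and Jensen's inequality give
$$E_{\mathbf t}\,\ell(N,\bar N)\le\bar N\log(1+1/\bar N)\le\min(1,\varphi).$$
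If $\bar B\ge\tau$, the integral of this bound is at most $\bar B$. Suppose $\bar B<\tau$. A jump of size $\Delta$ contributes at most $2+2\log(1+\Delta)$ to $\int\min(1,\varphi)$. By concavity, the expected total is at most $2\bar B+2\bar B\log(1+2\sqrt{M\tau}/\bar B)$. Since $M\tau/\bar B^2\le M\tau^2/\bar B^3$, this is also bounded as in (15). $\bullet$

Apply Theorem 4 to the optimal law, and write $x=E[B]/(\tau\rho^{1/3})$. With (14),
$$\frac1{260}\le\frac C{\tau\rho^{1/3}}\le c\,x\log(2+x^{-3}).$$
So $x$ is bounded away from zero, and Theorem 3 bounds it above. Bursts of size at most $m$ contain at most $mB$ quanta in total. We have reached the main result.

**Theorem 5 [Burst law].** *There are absolute constants $c_1,c_2>0$ with the following property. For unit-mean exponential first passage, $\tau\ge1$ and $\rho=M/\tau\ge1$, every law maximizing $I(\vec{\mathbf S};\mathbf T)$ satisfies*
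$$c_1\,\tau\rho^{1/3}\le E[B]\le c_2\,\tau\rho^{1/3},\qquad c_1\le\frac C{E[B]}\le c_2 .$$
*The mean burst size $M/E[B]$ is therefore of order $\rho^{2/3}$. The expected fraction of quanta emitted in bursts of size at most $m$ is at most $c_2\,m\rho^{-2/3}$.*

## 6 Diffusive First Passage

The exponential density jumps at the origin, and one might suspect that exact synchrony depends on this jump. We now consider the smooth density
$$g(s)=\pi^{-1/2}s^{-3/2}\exp(2\sqrt\nu-1/s-\nu s),\qquad s>0,$$
with $\nu\ge0$ and $g=0$ on $s\le0$. After a choice of time unit, this is the Lévy ($\nu=0$) or inverse Gaussian law of Brownian first passage.

Each quantum is captured independently with probability $\alpha\in(0,1)$ and is otherwise lost. The receiver also sees an independent Poisson background of rate $\lambda_0>0$ on the whole line. Constants $c$ may now depend on $\nu$, $\alpha$ and $\lambda_0$. Symbols defined below are local to this section. Take $M$ large and put
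$$r=\lceil\log M\rceil,\quad k=r^3,\quad n=3k,\quad \epsilon=\frac1{4k^2},\quad A_j=2^jj!\,(j+1)! .$$

### 6.1 Smoothness of the Information Density

Relative to the law of the background, the output density $f_{\mathbf t}(y)$ is a sum over partial matchings. A quantum matched to $s$ contributes the factor $\alpha g(s-t_m)/\lambda_0$, and an unmatched quantum contributes $1-\alpha$. Thus $f_{\mathbf t}\ge(1-\alpha)^M$.

This density, and each of its derivatives in $\mathbf t$, is dominated by a multiple of $(1+\sum_{s\in y}(1+|s|)^{-3/2})^M$, which has all moments. It follows that an optimal $\mu$ exists and that $i$ is smooth. By (2), every $\mathbf t$ in the support of $\mu$ maximizes $i$. Fix such a $\mathbf t$, and let $\iota=\log(f_{\mathbf t}/f_\mu)$.

We need two Cauchy estimates. For $j\ge1$, on the circle $|z-s|=sj/(j+1)$ we have $|z|\ge s/(j+1)$ and $\operatorname{Re}(1/z)\ge1/(2s)$. Hence
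$$|g^{(j)}(s)|\le c\,j!\,(j+1)^{3/2}s^{-j-3/2}e^{-1/(2s)},\qquad\text{so}\qquad\|g^{(j)}\|_1\le cA_j.\tag{16}$$

On the circle of radius $\frac12\min(1,s^2)$ we have $|g(z)|\le cg(s)$. Hence $|g^{(j)}(s)|\le c\,j!\,2^j\max(1,s^{-2j})\,g(s)$. For $j\le r$, the function $s^{-2j-3/2}e^{-1/s}$ increases on $(0,1/(4r))$. Splitting at $1/(4r)$ gives
$$|g^{(j)}(s)|\le c\,j!\,(32r^2)^j\big(g(s)+1/M\big),\qquad1\le j\le r.\tag{17}$$

Write $y+s$ for $y$ with the point $s$ added. Then
$$f_{\mathbf t}(y+s)=f_{\mathbf t}(y)+\frac\alpha{\lambda_0}\sum_mg(s-t_m)f_{\mathbf t\setminus m}(y),\qquad f_{\mathbf t\setminus m}\le\frac{f_{\mathbf t}}{1-\alpha}.$$
So for both $f=f_{\mathbf t}$ and $f=f_\mu$, the ratio $F(s)=f(y+s)/f(y)$ equals $1+(g*w)(s)$, for a positive measure $w$ of mass at most $cM$.

By (17), $|F^{(j)}|\le j!\,(cr^2)^jF$ for $1\le j\le r$. Expanding the logarithm of the Taylor series gives $|(\log F)^{(j)}|\le j!\,(cr^2)^j$, with a larger $c$. Therefore
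$$|\iota(y+s)-\iota(y)|\le cr,\qquad|\partial_s^r\,\iota(y+s)|\le(cr^3)^r.\tag{18}$$

### 6.2 The Second Variation of a Cluster

Suppose that $\mathbf t$ has distinct emission instants $x_1<\dots<x_n$ in $(0,\tau)$, with $x_n-x_1\le\epsilon$. We will derive a contradiction. Choose one quantum at each instant and move these quanta to times $x_j'$, obtaining $\mathbf t'$. Then
$$i(\mathbf t')=D(f_{\mathbf t'}\|f_{\mathbf t})+E_{\mathbf t'}\,\iota .$$
At $\mathbf t'=\mathbf t$ the first term has zero gradient, and its Hessian is the Fisher information form $\mathcal J$.

To organize the second term, let $\mathcal A$ be the direct sum, over degrees $d=0,\dots,n$, of the symmetric functions in $L^1(\mathbb R^d)$. Multiply by symmetrized tensor product, discarding degrees above $n$. With the sum of the $L^1$ norms, $\mathcal A$ is a commutative Banach algebra.

Let $Y'$ be the output due to the background and the unchosen quanta. Let $Y_{n-d}$ be the captures of $n-d$ further independent quanta emitted at $x_1$. Define a linear functional on elements $X$ of degree $d$ by
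$$\Phi(X)=\int X(s_1,\dots,s_d)\,E\big[\iota(Y'+Y_{n-d}+s_1+\dots+s_d)-\iota(Y')\big]\,d\mathbf s .$$
By (18) and integration by parts, for $X\in\mathcal A$ and any derivative $\phi$ of a translate of $g$,
$$|\Phi(X)|\le cnr\|X\|,\qquad|\Phi(X\phi^{(r)})|\le(cr^3)^r\|X\|\,\|\phi\|_1.\tag{19}$$

Put $\delta_x=\alpha[g(\cdot-x)-g(\cdot-x_1)]$, an element of degree one. Expectation is multilinear in the laws of the chosen quanta, so
$$E_{\mathbf t'}\,\iota=E\,\iota(Y')+\Phi\Big(\prod_j(1+\delta_{x_j'})\Big).$$
For $x\in[x_1,x_n]$ we have $\|\delta_x\|\le c\epsilon\le1/(2n)$. Define
$$L_x=\log(1+\delta_x),\qquad U=\prod_j(1+\delta_{x_j}),\qquad\psi(x)=\Phi(UL_x).$$
Then $\|U\|\le2$, and the product above equals $\exp\sum_jL_{x_j'}$. Maximality of $\mathbf t$ gives $\psi'(x_j)=0$ for all $j$. It also gives, for every real vector $\mathbf v$,
$$\mathcal J(\mathbf v)+\Phi\Big(U\big(\textstyle\sum_jv_jL'_{x_j}\big)^2\Big)+\displaystyle\sum_jv_j^2\,\psi''(x_j)\le0.\tag{20}$$

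Let $\mathcal O=\{1,3,\dots,2k-1\}$. Take
$$v_j=\frac{(k-1)!}{\prod_{l\in\mathcal O\setminus\{j\}}(x_j-x_l)}\quad(j\in\mathcal O),\qquad v_j=0\ \text{ otherwise}.$$
By the Hermite–Genocchi formula for divided differences, there is a probability measure $\beta$ on $[x_1,x_n]$ such that $\sum_jv_j\phi'(x_j)=\int\phi^{(k)}d\beta$ for every smooth $\phi$. We estimate the three terms of (20) in this direction.

*The first term.* Let $\Delta=\beta*g^{(k)}$. The statistic $\sum_{s\in Y}\Delta(s)$ has variance at most $cM\|\Delta\|_2^2$. Its mean has derivative $\pm\alpha\|\Delta\|_2^2$ along $\mathbf v$. The Cramér–Rao inequality gives $\mathcal J(\mathbf v)\ge\|\Delta\|_2^2/(cM)$.

The Fourier transform of $g$ satisfies
$$|\hat g(\omega)|=\big|e^{2\sqrt\nu-2\sqrt{\nu+\mathrm i\omega}}\big|\ge e^{-\sqrt{2\omega}}\qquad(\omega>0).$$
On $[2k^2,2k^2+1]$ we have $|\hat\beta|\ge1/2$. Plancherel's theorem and Stirling's formula give $\|\Delta\|_2\ge A_k/(ck^2)$. Thus
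$$\mathcal J(\mathbf v)\ge A_k^2/(cMk^4).\tag{21}$$

*The second term.* Differentiating the logarithm gives
$$L_x^{(j)}=j!\sum_{m=1}^j\frac{(-1)^{m-1}}m(1+\delta_x)^{-m}\sum_{\substack{i_1+\dots+i_m=j\\ i_l\ge1}}\ \prod_{l=1}^m\frac{\delta_x^{(i_l)}}{i_l!}.\tag{22}$$
We have $\sum_{i=1}^{j-1}(i+1)!\,(j-i+1)!\le10\,j!$, since the end terms equal $2\,j!$ and every other term is at most $6(j-1)!$. Induction on $m$ then gives
$$\sum_{i_1+\dots+i_m=j}\ \prod_l(i_l+1)!\le10^{m-1}(j-m+2)!\le10^{m-1}\frac{(j+1)!}{(m-1)!}.$$
By (16), the summands of (22) with a given $m$ have total norm at most $A_jc^m/(m-1)!$. In particular,
$$\|L_x^{(j)}\|\le cA_j.\tag{23}$$

The second term of (20) is an average of $\Phi(UL_{x'}^{(k)}L_x^{(k)})$. Bound $UL_{x'}^{(k)}$ by (23) and expand $L_x^{(k)}$ by (22).

- The summands with $m>r$ have total norm at most $A_k(c/r)^r$. We apply the first bound in (19) to them.
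- Each summand with $m\le r$ has a factor of order $i\ge r^2$. We apply the second bound in (19) to that factor. This replaces $A_i$ by $(cr^3)^rA_{i-r}\le(c/r)^rA_i$.

Absorbing polynomial factors into $c^r$, the second term has absolute value at most
$$A_k^2\,(c/r)^r.\tag{24}$$

*The third term.* Since $\psi'$ vanishes at all $n$ instants, the interpolation remainder formula gives
$$|\psi''(x_j)|\le\frac{\sup_{[x_1,x_n]}|\psi^{(n+1)}|}{n!}\prod_{l\ne j}|x_j-x_l| .$$
By (19) and (23), the fraction is at most $c^k\,k!^3$.

For $j\in\mathcal O$, the factors with $l\in\mathcal O$ multiply to $(k-1)!/|v_j|$. The even indices below $2k$ give no larger a product, since each of these points is closer to $x_j$ than the odd-indexed point just beyond it. The remaining $k+1$ factors multiply to at most $\epsilon^{k+1}\le k!^{-2}$. So the third term has absolute value at most
$$c^k\,k!^3\le A_k^2\,c^k/k!.\tag{25}$$
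This estimate holds however close together the instants are.

Since $M\le e^r$, the bound (21) exceeds the sum of (24) and (25) for large $M$. This contradicts (20). Hence every subinterval of $(0,\tau)$ of length at most $\epsilon$ contains fewer than $3k$ emission instants, and
$$B\le2+3k\lceil4k^2\tau\rceil .$$
Bounded values of $M$ are covered by $B\le M$. We summarize:

**Theorem 6 [Diffusive first passage].** *Consider Lévy or inverse Gaussian first passage, normalized as above, with capture probability $\alpha\in(0,1)$ and Poisson background rate $\lambda_0>0$. There is a constant $c=c(\nu,\alpha,\lambda_0)$ such that, for $M\ge2$ and $\tau\ge1$, every schedule in the support of an optimal law satisfies*
$$B\le c\,\tau(\log M)^9 .$$

## 7 Discussion & Conclusion

At high load, the conflict described in [1] is resolved in favor of coordination. With exponential first passage, an optimal emitter that may choose $M$ different times uses on average only a fraction of order $\rho^{-2/3}$ of them. The probability that all its emission times are distinct is $O(\rho^{-2/3})$. Almost all of the optimal law is then singular, which explains why a variational search over densities does not find it.

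The model rewards packaging only through information. It contains no vesicles and no cost per release event. Nonetheless, with exponential first passage, it selects bursts of mean size of order $\rho^{2/3}$, sent at a rate of order $\rho^{1/3}$ per mean passage time and separated by refractory periods. Theorem 6 shows that exact synchrony also arises with smooth, possibly heavy-tailed delays, when some quanta are lost and a background is present.

These results have limits. Theorems 1, 5 and 6 concern exact optimizers. Mutual information is continuous, so a nearly optimal emitter may spread each burst over a very short interval. The constants in Theorem 5 are not sharp, and we have not shown that $E[B]/(\tau\rho^{1/3})$ converges. Theorem 6 is informative only when $\rho$ is large compared with $\log^9M$, and we do not claim that its exponent is best possible. Its proof uses both loss and background, so Brownian first passage without them is not settled here.
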